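# From Inexact Proximal Steps to Byzantine Robustness: Tight Round Complexity under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $f$ of $n$ clients are Byzantine, heterogeneity puts a floor on the error of distributed optimization. Gaucher, Dieuleveut and Hendrikx reach this floor in about $\sqrt\kappa$ communication rounds, or $\sqrt{\Delta/\mu}$ under Hessian similarity, provided adversaries are rare enough. We study how far these counts can be reduced when clients may compute locally. For ill-conditioned problems the answer is $\sqrt{n/f}$, up to a logarithm.

We first show that a damped splitting scheme turns any robust aggregation rule into an inexact *proximal* oracle for the honest loss. Its error constants are those of the known reduction to inexact gradients. Under $(G,B)$-heterogeneity, this gives the optimal error in $O(\sqrt{n/f}+(1+B)\log\kappa)$ rounds at any fixed fraction of the breakdown point, without Hessian similarity or a trusted client. We then prove lower bounds for arbitrary randomized protocols with bounded messages. They show that the complexity is $\Theta(\sqrt{n/f}+B\log\kappa)$ once $B$ exceeds a constant and $\kappa\ge(n/f)^2$. For $B=0$, they show that $\sqrt{\Delta/\mu}$ is optimal up to logarithms precisely in the regime $f/n\lesssim\mu/\Delta$.

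## 1 Introduction

A server that trains a model with untrusted clients cannot tell an adversary from an honest client with unusual data. Every guarantee therefore rests on a bound on the heterogeneity of the honest losses. Under the standard $(G,B)$ condition, the best achievable error has order $\frac fn\frac{G^2}{\mu}$ away from the breakdown point, and gradient descent with a robust aggregation rule attains it [AGG+23, RWL26]. The remaining question is how much communication this takes.

Gaucher, Dieuleveut and Hendrikx [GDH26] observe that robust aggregation produces an inexact gradient oracle. They derive an accelerated method that needs about $\sqrt\kappa$ rounds, where $\kappa$ is the condition number. To go below $\sqrt\kappa$, they give the server a proxy loss whose Hessian is within $\Delta$ of the true one, and obtain about $\sqrt{\Delta/\mu}$ rounds. In both cases, acceleration lowers the tolerated fraction of adversaries.

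However, the heterogeneity bound is itself a similarity assumption, and the optimization can stop once the floor is reached. We show that these two facts remove the polynomial dependence on both $\kappa$ and $\Delta/\mu$.

### Contributions and outline

**A lossless proximal reduction.** In Section 2 the clients solve proximal problems on their own losses. With an $(f,\nu)$-robust rule, $O(\sqrt{1+1/\nu}\,\log(1/\delta))$ rounds simulate a $(\nu G^2,\nu B^2+\delta)$-inexact gradient of the Moreau envelope of the honest loss. The cost is independent of the step size and of any smoothness constant.

**Logarithmic dependence on the condition number.** In Section 3 we use this oracle to reach the optimal error in $O(\sqrt{n/f}+(1+B)\log\kappa)$ rounds, plus a logarithmic term for the initial distance. For a constant fraction of adversaries, this replaces a power of $\kappa$ by $\log\kappa$.

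**Matching lower bounds.** In Section 4 we prove that the $\sqrt{n/f}$ term is necessary, and that the $B\log\kappa$ term is necessary when $B\ge36$. The bounds allow unlimited local computation, a trusted proxy, and messages of length superpolynomial in the dimension.

**Notations.** The norm $\|\cdot\|$ is Euclidean. For vectors $z_i$ indexed by the honest clients, $\bar z$ is their mean and $\operatorname{Var}(z)$ is the mean of $\|z_i-\bar z\|^2$. For a convex differentiable $h$ and $\eta>0$, the Moreau envelope is
$$h_\eta(x)=\min_y\Big\{h(y)+\tfrac1{2\eta}\|y-x\|^2\Big\}.$$
Its minimizer $p=\operatorname{prox}_{\eta h}(x)$ satisfies $\nabla h_\eta(x)=(x-p)/\eta=\nabla h(p)$.

## 2 Setting and Reduction

### 2.1 Byzantine-Robust Optimization

A server communicates with $n$ clients, of which $f$ are Byzantine, with $1\le f<n/2$. Byzantine clients are omniscient and send arbitrary messages. Each client $i$ in the unknown honest set $\mathcal H$ holds a convex differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. The objective is
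$$h=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i .$$
Unless stated otherwise, $h$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. We write $x^*$ for its minimizer and $h^*$ for its minimum. The starting point is within distance $R$ of $x^*$.

**Assumption 2.1** ($(G,B)$-heterogeneity [KKM+20]). For every $x$,
$$\operatorname{Var}(\nabla\mathcal L_i(x))\le G^2+B^2\|\nabla h(x)\|^2 .$$

For example, Lipschitz data terms with a common ridge penalty satisfy this with $B=0$, however large $\kappa$ is.

**The error floor.** Allouah et al. [AGG+23] show that no guarantee is possible beyond the breakdown point $f/n=1/(2+B^2)$. Below it, every algorithm has worst-case error $h(\hat x)-h^*\ge\varepsilon_\star/8$, where
$$\varepsilon_\star=\frac{G^2}{\mu}\cdot\frac{f}{n-(2+B^2)f}.$$
By *optimal error* we mean $O(\varepsilon_\star)$.

### 2.2 Reduction to an Inexact Proximal Problem

**Definition 2.2** ([AFG+23]). A rule $F$ is $(f,\nu)$-robust if, for all $z_1,\dots,z_n$ and all $S\subset[n]$ of size $n-f$ with mean $\bar z_S$,
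$$\|F(z_1,\dots,z_n)-\bar z_S\|^2\le\frac{\nu}{|S|}\sum_{i\in S}\|z_i-\bar z_S\|^2 .$$

Such a rule is also $(f,\nu')$-robust for every $\nu'\ge\nu$. Any robust rule can be used below. To cover the whole range below the breakdown point we use an auxiliary fact, proved in Appendix A for completeness.

**Lemma 2.3.** The coordinate-wise trimmed mean is $(f,\frac f{n-2f})$-robust.

An oracle $\tilde\nabla\phi$ is *$(\zeta^2,\alpha)$-inexact* if $\|\tilde\nabla\phi(x)-\nabla\phi(x)\|^2\le\zeta^2+\alpha\|\nabla\phi(x)\|^2$ for all $x$. The reduction of [GDH26, Lemma 2.6] states that aggregating gradients gives a $(\nu G^2,\nu B^2)$-inexact oracle for $h$. The next algorithm does the same for every envelope $h_\eta$.

> **Algorithm 1: Inexact Proximal Sampler**
>
> **Input:** point $x$, step size $\eta$, an $(f,\nu)$-robust rule $F$, number of rounds $T\ge1$.
>
> Set $s=\sqrt{\nu/(1+\nu)}$, $\rho=\frac{1-s}{1+s}$, and $a_i^0=x$.
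>
> For $t=0,\dots,T-1$:
> 1. Each honest client sends $c_i^t=2\operatorname{prox}_{s\eta\mathcal L_i}(a_i^t)-a_i^t$.
> 2. The server broadcasts $\hat c^{\,t}=F(c_1^t,\dots,c_n^t)$.
> 3. Each honest client sets $a_i^{t+1}=(1-\rho)x+\rho\,(2\hat c^{\,t}-c_i^t)$.
>
> **Output:** $\hat p=x+(\hat c^{\,T-1}-x)/(1+s)$.

**Theorem 2.4.** Let the honest losses be convex and satisfy Assumption 2.1. Neither smoothness nor strong convexity is needed. For all $x$ and $\eta>0$, and with $p=\operatorname{prox}_{\eta h}(x)$,
$$\|\hat p-p\|^2\le\eta^2\nu G^2+(\nu B^2+\rho^T)\,\|x-p\|^2 .$$
Equivalently, $(x-\hat p)/\eta$ is a $(\nu G^2,\nu B^2+\rho^T)$-inexact oracle for $h_\eta$. Moreover $\rho^T\le e^{-2sT}$.

The proof is in Appendix B.1 and rests on an exact cancellation. Damping removes $\rho(1-\rho)\operatorname{Var}(c^t)$ from a Lyapunov function in each round. Our choice of $\rho$ makes this equal to the bound on what the adversaries can add.

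Algorithm 1 is built from classical parts. It is Peaceman–Rachford splitting [LM79] in the federated form of [PW20], anchored at $x$ in the manner of Halpern [Hal67] (see also [ZYS22]). Our contribution is the tuning to $\nu$ and the resulting guarantee.

### 2.3 Comparison with Earlier Approaches

| Method | Also requires | Tolerated $f/n$ | Rounds |
|---|---|---|---|
| Gradient descent [GDH26, Cor. 2.7] | nothing | $1/(2+B^2)$ | $\kappa\Lambda$ |
| Extra-gradient [GDH26, Cor. 4.3] | nothing | $1/(B^2\sqrt\kappa)$ | $\sqrt\kappa\,\Lambda$ |
| PIGS [GDH26, Cor. 3.8] | similarity, trusted proxy | $\mu^2/\Delta^2$ | $(\Delta/\mu)\Lambda$ |
| Extra-gradient [GDH26, Cor. 4.4] | similarity, trusted proxy | $1/\kappa^2$ | $\sqrt{\Delta/\mu}\,\Lambda$ |
| **Corollary 3.2** | proximal steps at clients | $1/(2+B^2)$ | $\sqrt{n/f}+(1+B)\Lambda$ |

*Table 1. Rounds needed to reach the optimal error. The factor $\Lambda$ is logarithmic. Constants, including the dependence on the margin to the breakdown point, are omitted.*

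**Gradient methods.** Without a proxy, methods that make one gradient query per round need about $\sqrt\kappa$ rounds [Nes18, SPY+25]. A fixed relative error in the oracle makes the rate worse still [VG26]. No further progress on inexact acceleration can therefore give the last row of Table 1.

**Local computation.** Local gradient steps [AFG+24], ADMM [LLL22], and one-round aggregation for i.i.d. quadratic problems [YCRB18] have been studied with Byzantine clients. Proximal steps under bounded dissimilarity have been studied without them [LSZ+20]. We know of no earlier Byzantine guarantee under Assumption 2.1 whose round count is logarithmic in $\kappa$.

**Lower bounds.** The closest work is by Arjevani and Shamir [AS15], who have no adversaries and impose a span condition on the algorithm. They prove a bound of order $\sqrt{\Delta/\mu}\log(1/\varepsilon)$. They also note a bound of order $G/\sqrt{\mu\varepsilon}$ for nonsmooth losses whose subgradients differ by at most $G$, and leave its attainability open. Related bounds for proximal oracles appear in [WS16]. At $\varepsilon=\varepsilon_\star$ this second expression has order $\sqrt{n/f}$. We show that it is attained, up to the logarithmic term, even under attack.

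## 3 An Inexact Proximal Point Method

### 3.1 Algorithm

We run the proximal point method [Roc76] in two phases. The first uses step size $1/\mu$ and contracts the error. The second shrinks the step size, which turns a bound on the envelope into a bound on $h$. Only the calls near the junction of the two phases must be accurate. The others use a larger value of $\nu$ and are cheaper.

Assume $\nu B^2<1$, and set
$$\gamma=\min\{\tfrac12,\,1-\nu B^2\},\qquad\theta=1-\tfrac\gamma4,\qquad\bar\nu=\max\Big\{\nu,\tfrac1{2+2B^2}\Big\}.$$

> **Algorithm 2: Robust Proximal Point**
>
> **Input:** an integer $K\ge1$, a starting point $x_{-K}$, an $(f,\nu)$-robust rule $F$.
>
> For $k=-K,\dots,K-1$, let $x_{k+1}$ be the output of Algorithm 1 at $x_k$ with parameters
> $$\eta_k=\frac{\theta^{\max(k,0)}}\mu,\qquad\nu_k=\min\{\bar\nu,\ \nu\theta^{-|k|/2}\},\qquad T_k=\Big\lceil\tfrac12\sqrt{1+1/\nu_k}\,\ln\tfrac2\gamma\Big\rceil .$$
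>
> **Output:** $x_K$.

### 3.2 Convergence Results

**Theorem 3.1.** Let Assumption 2.1 hold with $\nu B^2<1$. Algorithm 2 uses
$$O\Big(\log\tfrac2\gamma\,\Big(\tfrac1{\gamma\sqrt\nu}+(1+B)K\Big)\Big)$$
rounds. With $\eta_K=\theta^K/\mu$, its output satisfies
$$h_{\eta_K}(x_K)-h^*\le\mathcal E:=\frac{\theta^K\mu R^2}2+\frac{9\nu G^2}{\gamma\mu}.$$
Furthermore:

1. $\|x_K-x^*\|^2\le4\mathcal E/\mu$.
2. If $\theta^K\le1/\kappa$, then $h(x_K)-h^*\le2\mathcal E$.
3. If $B=0$ and client 1 is honest, then $y=\operatorname{prox}_{\eta_K\mathcal L_1}(x_K)$ satisfies $h(y)-h^*\le\mathcal E+\theta^KnG^2/(2\mu)$.

Only item 2 uses smoothness.

The proof is in Appendix B.2. Now take the trimmed mean, for which $\frac{\nu G^2}{\mu(1-\nu B^2)}=\varepsilon_\star$, and take $K=\lceil\frac4\gamma\ln(\kappa+\mu R^2/\varepsilon)\rceil$. Since $\gamma\ge(1-\nu B^2)/2$ and $B\le\sqrt{n/f}$, we obtain the following.

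**Corollary 3.2.** For every $f/n<1/(2+B^2)$ and $\varepsilon>0$, Algorithm 2 reaches $h(x_K)-h^*\le36\,\varepsilon_\star+\varepsilon$ in
$$O\bigg(\frac{\log(2/\gamma)}\gamma\Big(\sqrt{\frac nf}+(1+B)\log\Big(\kappa+\frac{\mu R^2}\varepsilon\Big)\Big)\bigg)$$
rounds. Each client sends and receives one vector per round.

The prefactor is bounded whenever $f/n$ is at most a fixed fraction of the breakdown point.

**Remark 3.3** (Convex losses). The second phase does not use strong convexity. Run alone, with $1/\mu$ replaced by a free step size $\eta_0$, it gives the bound $R^2/(2\eta_0)+9\eta_0\nu G^2/\gamma$ on the envelope. Optimizing $\eta_0$ and stopping when $\eta_K\le1/L$ gives error $O(GR\sqrt{\nu/\gamma})$ for any smooth convex $h$ with a minimizer within distance $R$.

## 4 Lower Bounds

### 4.1 Setting

An *$(N,b)$-protocol* has $N$ rounds. In each round the server sends $b$ bits to every client, and every client replies with $b$ bits. A message is an arbitrary function of the sender's loss, the messages it has received, and shared randomness. At the end the server outputs a point $\hat x$.

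All parameters are public and the starting point is $0$. Client 1 is known to be honest, and the server has a full description of $\mathcal L_1$. This includes the trusted proxy of [GDH26]. We call the losses *$\Delta$-similar* if $\nabla\mathcal L_i-\nabla\mathcal L_j$ is $\Delta$-Lipschitz for all honest $i,j$.

### 4.2 General Bounds

**Theorem 4.1.** There is an absolute constant $C_1$ with the following property. Let $G,\mu,\Delta>0$ and $\tau\in(0,\frac12]$, and suppose that
$$d\ge C_1(N+1/\tau)^3\log\big(nb(N+1/\tau)\big).$$
In each case below, and for every $(N,b)$-protocol, there are $\Delta$-similar, $\mu$-strongly convex, $(\mu+\Delta)$-smooth honest losses with $\|x^*\|\le G/\mu$ that have the stated properties.

1. If $\tau^2\ge12\mu/\Delta$, the losses are $(G,0)$-heterogeneous and
$$\mathbb E[h(\hat x)-h^*]\ge\frac{G^2\tau^2}{240\,\mu}(1-\tau)^{4N+4}.$$
2. If $\tau=18/B$, the losses are $(G,B)$-heterogeneous and
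$$\mathbb E[h(\hat x)-h^*]\ge\frac{G^2}{B^2\mu}\Big(\frac{\Delta}{20B^2\mu}(1-\tau)^{4N+4}-\frac12\Big).$$

Both bounds hold even if the Byzantine clients are identified and silent.

The proof is in Appendix C. As in [AS15], the links of a chain are split between two groups of clients. Each link encodes a large random table, so that locating the minimizer requires pointer chasing [NW93]. This is a standard tool for round lower bounds, and a related argument for linear programming appears in [AKZ19]. The work specific to our setting is to control $G$ and $B$ on the whole space.

### 4.3 Consequences in the Byzantine Setting

Fix a constant $C\ge300$. Suppose that $G>0$, that $R=G/\mu$, and that $f/n$ is at most half the breakdown point. Let $d^2\le b\le2^{\sqrt d}$.

Define $N^\star$ as the least $N\ge1$ for which some $(N,b)$-protocol has expected error at most $C\varepsilon_\star$ on every instance and under every attack. The next statements hold for all sufficiently large $d$. Their implied constants depend only on $C$.

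**Corollary 4.2** (Round complexity). If $\kappa\ge n/f$, then
$$\Omega\big(\sqrt{n/f}\big)\le N^\star\le O\big(\sqrt{n/f}+(1+B)\log\kappa\big).$$
Moreover:

1. If $B\ge36$ and $\kappa\ge(n/f)^2$, then $N^\star=\Theta\big(\sqrt{n/f}+B\log\kappa\big)$.
2. If $B=0$ and $f\le n/\log^2n$, then $N^\star=\Theta\big(\sqrt{n/f}\big)$.

**Corollary 4.3** (Limits of similarity). On $\Delta$-similar instances with $\Delta\le L-\mu$, for every $B$, reaching error $C\varepsilon_\star$ requires
$$\Omega\big(\min\{\sqrt{\Delta/\mu},\ \sqrt{n/f}\}\big)$$
rounds.

Both are proved in Appendix C.5. For $B=0$, Theorem 4.1 of [GDH26] converges to error $O(\nu G^2/\mu)$ at the linear rate $1-\Omega(\sqrt{\mu/\Delta})$. Corollary 4.3 shows that no protocol improves on it by more than logarithmic factors when $f/n\le\mu/\Delta$. When $f/n\ge\mu/\Delta$, Algorithm 2 is optimal up to logarithms, and Hessian similarity gives no further polynomial gain.

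The round count decreases with $f$ because the floor rises with $f$. Since the lower bounds use no attack, in the tight regimes the adversaries determine the attainable accuracy but cost only a constant factor in the rounds needed to reach it.

## 5 Conclusion

The reduction from Byzantine robustness to inexact gradients extends to proximal steps of any length, with the same error constants. As a result, the heterogeneity assumption that robustness already requires also limits the communication cost to about $\sqrt{n/f}$ rounds. Acceleration and Hessian similarity can save a polynomial factor only when $\kappa$ or $\Delta/\mu$ is below $n/f$. Appendix D lists the remaining gaps.

## A Robust Aggregation: Proof of Lemma 2.3

We combine the coordinate-wise reduction of [AFG+23] with the order-statistic comparison of [FGG+22]. Both sides of Definition 2.2 are sums over coordinates, so we may take $d=1$.

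Let $z_{(1)}\le\dots\le z_{(n)}$ be all the inputs, and let $w_1\le\dots\le w_{n-f}$ be those in $S$. Then $w_j\le z_{(j+f)}\le w_{j+f}$ for $1\le j\le n-2f$. The trimmed mean $\frac1{n-2f}\sum_jz_{(j+f)}$ therefore lies between the means of two subsets of $S$ of size $n-2f$.

Let $S'$ be any such subset and put $\beta=|S'|/|S|$. Under the uniform law on $S$, we have $\beta(\bar z_{S'}-\bar z_S)=\operatorname{Cov}(\mathbf 1_{S'},z)$. By Cauchy–Schwarz,
$$(\bar z_{S'}-\bar z_S)^2\le\frac{1-\beta}\beta\operatorname{Var}_S(z)=\frac f{n-2f}\operatorname{Var}_S(z).\qquad\blacksquare$$

## B Convergence of Algorithms 1 and 2

### B.1 Proof of Theorem 2.4

We prove a version that also covers rounded messages. Theorem 2.4 is the case $\xi=0$.

**Lemma B.1.** Suppose that in every round $\|\hat c^{\,t}-\bar c^{\,t}\|^2\le\nu(\operatorname{Var}(c^t)+\xi^2)$. Then Theorem 2.4 holds with $G^2$ replaced by $G^2+\xi^2/(s\eta)^2$.

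*Proof.* Translate so that $x=0$. For a family $z=(z_i)_{i\in\mathcal H}$, let $\|z\|_{\mathcal H}^2$ be the mean of $\|z_i\|^2$, and put $\tilde z_i=z_i-\bar z$. Then $\|z\|_{\mathcal H}^2=\|\bar z\|^2+\|\tilde z\|_{\mathcal H}^2$. Since $\nu=s^2/(1-s^2)$,
$$4\rho\nu=(1-\rho)^2,\qquad(1+\nu)(1-s)^2=\rho,\qquad\nu=s^2(1+\nu).\tag{1}$$

*Reference points.* Let $u_i=\eta\nabla\mathcal L_i(p)$, so that $\bar u=-p$. Define $a_i^*=p+su_i$ and $c_i^*=p-su_i$. Then
$$\bar c^*=(1+s)p,\qquad\bar a^*=(1-s)p=\rho\,\bar c^*,\qquad\tilde a^*=-\tilde c^* .$$
Set $V_t=\|a^t-a^*\|_{\mathcal H}^2$ and $W=\|\tilde c^*\|_{\mathcal H}^2+\xi^2=s^2\operatorname{Var}(u)+\xi^2$.

The reflection $2\operatorname{prox}_{s\eta\mathcal L_i}-\mathrm{Id}$ is nonexpansive. It maps $a_i^*$ to $c_i^*$, because $\operatorname{prox}_{s\eta\mathcal L_i}(a_i^*)=p$. Writing $c=c^t$, we get
$$\|\bar c-\bar c^*\|^2+\|\tilde c-\tilde c^*\|_{\mathcal H}^2\le V_t.\tag{2}$$

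*One round.* Let $e=\hat c-\bar c$. The update reads $a_i^{t+1}=\rho(\bar c+2e-\tilde c_i)$, so
$$V_{t+1}=\|\rho(\bar c-\bar c^*)+2\rho e\|^2+\|\rho\tilde c-\tilde c^*\|_{\mathcal H}^2 .$$
By convexity of $\|\cdot\|^2$ and then (1), the first term is at most
$$\rho\|\bar c-\bar c^*\|^2+\frac{4\rho^2}{1-\rho}\|e\|^2\le\rho\|\bar c-\bar c^*\|^2+\rho(1-\rho)\big(\|\tilde c\|_{\mathcal H}^2+\xi^2\big).$$
The second term equals
$$\rho\|\tilde c-\tilde c^*\|_{\mathcal H}^2+(1-\rho)\|\tilde c^*\|_{\mathcal H}^2-\rho(1-\rho)\|\tilde c\|_{\mathcal H}^2 .$$
The terms in $\|\tilde c\|_{\mathcal H}^2$ cancel, and (2) gives $V_{t+1}\le\rho V_t+(1-\rho)W$. Since $V_0\le(1-s)^2\|p\|^2+W$, identity (1) yields
$$(1+\nu)V_{T-1}\le Q^2:=(1+\nu)W+\rho^T\|p\|^2 .$$

*The output.* In the last round, the triangle inequality gives $\|e\|\le\sqrt\nu\,(\|\tilde c-\tilde c^*\|_{\mathcal H}+\sqrt W)$. By Cauchy–Schwarz, (2) and (1),
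$$(1+s)\|\hat p-p\|=\|\bar c-\bar c^*+e\|\le\sqrt{(1+\nu)V_{T-1}}+\sqrt{\nu W}\le Q+sQ .$$
Hence $\|\hat p-p\|\le Q$. Assumption 2.1 at $p$ gives
$$(1+\nu)W=\nu\big(\operatorname{Var}(u)+\xi^2/s^2\big)\le\nu\big(\eta^2G^2+B^2\|p\|^2+\xi^2/s^2\big),$$
which proves the bound. Finally, $\rho\le e^{-2s}$ because $\ln\frac{1+s}{1-s}\ge2s$. $\blacksquare$

### B.2 Proof of Theorem 3.1

Let $p_k=\operatorname{prox}_{\eta_kh}(x_k)$ and $g_k=\nabla h(p_k)$, and define
$$E_k=h_{\eta_k}(x_k)-h^*=h(p_k)-h^*+\tfrac{\eta_k}2\|g_k\|^2 .$$
We have $\nu_k\ge\nu$ and $\nu_kB^2\le1-\gamma$. The choice of $T_k$ ensures $\rho^{T_k}\le\gamma/2$ in call $k$. Evaluating the objective that defines $h_{\eta_{k+1}}(x_{k+1})$ at $p_k$ and using Theorem 2.4,
$$E_{k+1}\le h(p_k)-h^*+\frac{\eta_k^2}{2\eta_{k+1}}\Big(\nu_kG^2+\big(1-\tfrac\gamma2\big)\|g_k\|^2\Big).$$

For $k<0$ both step sizes equal $1/\mu$, and strong convexity gives $E_k\le\|g_k\|^2/\mu$. Therefore
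$$E_{k+1}\le E_k-\frac\gamma{4\mu}\|g_k\|^2+\frac{\nu_kG^2}{2\mu}\le\theta E_k+\frac{\nu_kG^2}{2\mu}.\tag{3}$$
For $k\ge0$ we have $\eta_{k+1}=\theta\eta_k$ and $1-\gamma/2\le\theta$, so
$$E_{k+1}\le E_k+\theta^{k-1}\frac{\nu_kG^2}{2\mu}.\tag{4}$$
Now use $E_{-K}\le\mu R^2/2$, $\nu_k\le\nu\theta^{-|k|/2}$ and $\theta\ge7/8$:
$$E_K\le\frac{\theta^K\mu R^2}2+\frac{\nu G^2}{2\mu}\sum_{k\in\mathbb Z}\theta^{|k|/2-1}=\frac{\theta^K\mu R^2}2+\frac{\nu G^2}{2\mu}\cdot\frac{(1+\theta^{-1/2})^2}{1-\theta}\le\mathcal E .$$

*Rounds.* We have $\nu_k^{-1/2}\le\sqrt{2+2B^2}+\nu^{-1/2}\theta^{|k|/4}$ and $\sum_{k\in\mathbb Z}\theta^{|k|/4}\le32/\gamma$. Summing $T_k$ gives the stated count.

*Item 1.* Since $\eta_K\le1/\mu$,
$$E_K\ge\tfrac\mu2\|p_K-x^*\|^2+\tfrac\mu2\|x_K-p_K\|^2\ge\tfrac\mu4\|x_K-x^*\|^2 .$$

*Item 2.* Smoothness gives $\|g_K\|^2\le2L(h(p_K)-h^*)$, and hence
$$h(x_K)-h^*\le h(p_K)-h^*+\Big(\eta_K+\frac{L\eta_K^2}2\Big)\|g_K\|^2\le(1+\eta_KL)E_K\le2\mathcal E .$$

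*Item 3.* The function $\phi=h+\frac1{2\eta_K}\|\cdot-x_K\|^2$ is $1/\eta_K$-strongly convex. Its gradient at $y$ is $\nabla h(y)-\nabla\mathcal L_1(y)$, whose squared norm is at most $nG^2$. Thus $h(y)\le\phi(y)\le h_{\eta_K}(x_K)+\eta_KnG^2/2$. $\blacksquare$

### B.3 Messages of Finite Length

**Lemma B.2.** In the setting of Section 4.3, Algorithm 2 can be run with messages of $O(d(K+\log(nd)))$ bits and $O(\sqrt{n/f}+(1+B)K)$ rounds, so that items 1–3 of Theorem 3.1 hold with
$$\mathcal E=\frac{\theta^KG^2}{2\mu}+108\,\varepsilon_\star .$$

*Proof.* Here $\nu^\circ:=f/(n-2f)\le1/(2+2B^2)$. Use the trimmed mean with parameter $\nu=\frac32\nu^\circ$. Then $\gamma\ge\frac14$ and $1/n\le\nu_k\le\frac34$.

In call $k$, clients send $c_i^t-x_k$ rounded to a grid with Euclidean error at most $\omega$. The server rounds the trimmed mean of these messages in the same way. Every party computes $x_{k+1}$ from the last broadcast, so the iterates need not be sent. By Lemma 2.3,
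$$\|\hat c-\bar c\|^2\le\big(\sqrt{\nu^\circ\operatorname{Var}(c)}+3\omega\big)^2\le\nu_k\operatorname{Var}(c)+27\omega^2 .$$
Choose $27\omega^2=\nu_ks^2\eta_k^2G^2$. Lemma B.1 and Appendix B.2 then apply with $2G^2$ in place of $G^2$. Since $\nu^\circ G^2/\mu\le\varepsilon_\star$, this gives the stated $\mathcal E$.

The precision satisfies $\omega\ge\theta^KG/(8n\mu)$. It remains to bound the range of the messages. By (3) and (4), $E_k=O(G^2/\mu)$ for all $k$, so $\|x_k-p_k\|=O(G/\mu)$. As $s^2B^2\le1$, both $W$ and $V_t$ are $O(G^2/\mu^2)$. By (2), all honest messages and all broadcasts have norm $O(\sqrt n\,G/\mu)$. Each coordinate therefore needs $O(K+\log(nd))$ bits. $\blacksquare$

## C Proofs of the Lower Bounds

### C.1 Pointer Chasing

Let $\pi_1,\dots,\pi_D:[M]\to[M]$ be independent uniformly random maps. Put $v_0=1$ and $v_t=\pi_t(v_{t-1})$. One player holds the maps of odd index and the other holds those of even index. In an *exchange*, both players simultaneously send a message of prescribed length, possibly empty.

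The following is a form of the classical bound of [NW93].

**Lemma C.1.** Let $1\le t\le D$. Suppose the players use fewer than $t$ exchanges and $S$ bits in total. Then any guess computed from the transcript and the shared randomness equals $v_t$ with probability at most
$$\frac1M+D\sqrt{\frac{S+D\log_2M}M}.$$

*Proof.* Fix the shared randomness and pad the protocol to $t-1$ exchanges. In exchange $j$, let the holder of $\pi_j$ also announce $v_j$. Let $Z_j$ be the resulting transcript after $j$ exchanges. Let $\epsilon_j$ be the expected total variation distance between the law of $v_{j+1}$ given $Z_j$ and the uniform law. Then $\epsilon_0=0$.

For $j\ge1$, let $Y$ consist of $Z_{j-1}$ and the $j$-th message of the holder of $\pi_{j+1}$. Each value of $Z_{j-1}$, $Y$ or $Z_j$ corresponds to a product set of inputs. Passing from $Z_{j-1}$ to $Y$ restricts only the input of the holder of $\pi_{j+1}$. Passing from $Y$ to $Z_j$ restricts only the other input. Consequently:

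- $v_j$ has the same law given $Y$ as given $Z_{j-1}$;
- $\pi_{j+1}$ has the same law given $Z_j$ as given $Y$.

Let $\chi(Y,v)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+1}(v)$ given $Y$. The two facts give
$$\epsilon_j=\mathbb E\,\chi(Y,v_j)\le\epsilon_{j-1}+\frac1M\sum_v\mathbb E\,\chi(Y,v).$$
The entries of $\pi_{j+1}$ are independent, so $\sum_vI(\pi_{j+1}(v);Y)\le H(Y)\le S+D\log_2M$. By the inequalities of Pinsker and Jensen, the average above is at most $\sqrt{(S+D\log_2M)/M}$. Finally, a function of $Z_{t-1}$ equals $v_t$ with probability at most $1/M+\epsilon_{t-1}$. $\blacksquare$

### C.2 A Common Construction

Put $q=1-\tau$, $\ell=\Delta/3$ and $D=2N+2+\lceil1/\tau\rceil$. Choose a power of two $M=(nbD)^{O(1)}$ for which the bound of Lemma C.1 is at most $\frac12$ when $S=2Nnb+\log_2M$.

Fix unit vectors $u_1,\dots,u_M\in\mathbb R^{d_0}$ with
$$|\langle u_v,u_w\rangle|\le\tau/4\qquad(v\ne w).$$
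By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for $d_0=\lceil64\tau^{-2}\ln M\rceil$. Since $\tau\le\frac12$, distinct vectors are at distance between $1$ and $\frac32$.

The hypothesis on $d$ ensures $d\ge(D+1)d_0$. Any extra coordinates enter the losses only through $\frac\mu2\|x\|^2$. They preserve all the assumptions and can only increase the error, so we ignore them and write $x=(y_0,\dots,y_D)$ with $y_t\in\mathbb R^{d_0}$.

For a scale $A>0$, define
$$r_t=A\sqrt\tau\,q^t,\qquad x^\circ=(r_tu_{v_t})_{t=0}^D .$$
Then $\|x^\circ\|^2=\sum_tr_t^2\le A^2$.

Each instance is given by convex $\ell$-smooth *links* $\varphi_0(y_0)$ and $\varphi_t(y_{t-1},y_t)$ for $1\le t\le D$. The link $\varphi_0$ is fixed, and $\varphi_t$ depends on the random maps only through $\pi_t$.

Since $n-f\ge2$, we can split the honest clients into two groups with proportions $w_0,w_1\ge\frac13$. A client in group $j\in\{0,1\}$ receives
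$$\mathcal L_i(x)=\frac\mu2\|x\|^2+\frac1{w_j}\sum_{t\equiv j\ (\mathrm{mod}\ 2)}\varphi_t,\qquad\text{so that}\qquad h(x)=\frac\mu2\|x\|^2+\sum_{t=0}^D\varphi_t .$$
Links of equal parity involve disjoint blocks. Hence $\mathcal L_i-\frac\mu2\|\cdot\|^2$ is convex and $\Delta$-smooth. Its gradient minus $\frac\Delta2\mathrm{Id}$ is therefore $\frac\Delta2$-Lipschitz, which shows that the losses are $\Delta$-similar. Bounding the variance by the second moment about $\mu x$ gives
$$\operatorname{Var}(\nabla\mathcal L_i(x))\le3\sum_{t=0}^D\|\nabla\varphi_t\|^2.\tag{5}$$

**Lemma C.2.** For any such links, the output of an $(N,b)$-protocol satisfies
$$\mathbb E\|\hat x-x^\circ\|^2\ge\frac{A^2}{20}\,q^{4N+4},$$
where the expectation includes the random maps.

*Proof.* One player simulates the server and the group of client 1. The other player simulates the second group. The protocol takes $2N$ exchanges and at most $2Nnb$ bits.

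Fix $t$ with $2N+2\le t\le D$. In one more exchange, the first player announces an index $v$ for which $r_tu_v$ is nearest to block $t$ of $\hat x$. By Lemma C.1, $v\ne v_t$ with probability at least $\frac12$. In that event the block is at distance at least $r_t/2$ from $r_tu_{v_t}$. Summing over $t$,
$$\mathbb E\|\hat x-x^\circ\|^2\ge\frac18\sum_{t=2N+2}^Dr_t^2\ge\frac{A^2\tau}8\,q^{4N+4}\,\frac{1-e^{-2}}{2\tau}\ge\frac{A^2}{20}q^{4N+4}.\qquad\blacksquare$$

In the next two subsections we bound the error averaged over the maps. Some fixed choice of maps then satisfies the same bound.

### C.3 Proof of Theorem 4.1, Item 1

Let $\lambda_t=\mu\sum_{j=t}^Dr_j\le\mu r_t/\tau$, with $\lambda_{D+1}=0$. Set $\varphi_0(y_0)=-\lambda_0\langle u_{v_0},y_0\rangle$. For $t\ge1$, use the smoothed support function [Nes05]
$$\varphi_t(z)=\max_{g\in P_t}\Big\{\langle g,z\rangle-\frac{\|g\|^2}{2\ell}\Big\},\qquad P_t=\lambda_t\operatorname{conv}\{(u_v,-u_{\pi_t(v)}):v\in[M]\}.$$
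It is convex and $\ell$-smooth, and its gradient is the projection of $\ell z$ onto $P_t$.

*Heterogeneity.* We have $\|\nabla\varphi_t\|^2\le2\lambda_t^2$ everywhere. By (5), the variance is at most $6\mu^2A^2/\tau^2$. Choose $A^2=G^2\tau^2/(6\mu^2)$. Then the losses are $(G,0)$-heterogeneous and $A\le G/\mu$.

*The minimizer is $x^\circ$.* Fix $t\ge1$ and write $u=u_{v_{t-1}}$, $u'=u_{v_t}$ and $z=(r_{t-1}u,r_tu')$. We claim that $\nabla\varphi_t(z)=g:=\lambda_t(u,-u')$.

Write $z-g/\ell=(au,a'u')$, where $a=r_{t-1}-\lambda_t/\ell$ and $a'=r_t+\lambda_t/\ell$. The optimality condition for the projection is
$$a\langle u,u_v\rangle-a'\langle u',u_{\pi_t(v)}\rangle\le a-a'\qquad\text{for all }v.\tag{6}$$
Since $\ell\ge4\mu/\tau^2$, we have $\lambda_t/\ell\le\tau r_{t-1}/4$. Hence $a-a'\ge\tau r_{t-1}/2$, and in particular $a>a'>0$.

For $v=v_{t-1}$, (6) is an equality. For any other $v$, we have $\langle u,u_v\rangle\le\tau/4$ and $\langle u',u_{\pi_t(v)}\rangle\ge-\tau/4$. The left side of (6) is then at most $\frac\tau4(a+a')\le\tau r_{t-1}/2$. This proves the claim.

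It follows that block $t$ of $\nabla h(x^\circ)$ is $(\mu r_t-\lambda_t+\lambda_{t+1})u_{v_t}=0$ for every $0\le t\le D$. So $x^*=x^\circ$.

*Error.* By strong convexity and Lemma C.2,
$$\mathbb E[h(\hat x)-h^*]\ge\frac{\mu A^2}{40}q^{4N+4}=\frac{G^2\tau^2}{240\mu}q^{4N+4}.\qquad\blacksquare$$

### C.4 Proof of Theorem 4.1, Item 2

Take $A=G/(B\mu)$ and define
$$\mathcal C_0=\{r_0u_{v_0}\},\qquad\mathcal C_t=\operatorname{conv}\{(r_{t-1}u_v,\ r_tu_{\pi_t(v)}):v\in[M]\}.$$
Let $\delta_0$ be the distance from $y_0$ to $\mathcal C_0$, and let $\delta_t$ be the distance from $(y_{t-1},y_t)$ to $\mathcal C_t$. Write $\delta=(\delta_0,\dots,\delta_D)$. The links are $\varphi_t=\frac\ell2\delta_t^2$. They are convex and $\ell$-smooth, and they vanish at $x^\circ$.

**Lemma C.3.** For every $x$, $\ \|x-x^\circ\|\le7\|\delta\|/\tau$.

*Proof.* For $t\ge1$, write the projection of $(y_{t-1},y_t)$ onto $\mathcal C_t$ as a convex combination of the defining points. Let $\omega_t$ be the total weight on indices $v\ne v_{t-1}$. Put $m_t=r_t\omega_t$ and $m_0=0$, and let $\sigma_t=r_t-\langle u_{v_t},y_t\rangle$. Near-orthogonality gives
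$$\sigma_{t-1}\ge\big(1-\tfrac\tau4\big)\frac{m_t}q-\delta_t,\qquad\sigma_t\le\big(1+\tfrac\tau4\big)m_t+\delta_t,\qquad\|y_t-r_tu_{v_t}\|\le\tfrac32m_t+\delta_t .$$
The last two inequalities also hold for $t=0$.

We have $q\le1-\frac\tau4$ and $q(1+\frac\tau4)\le(1-\frac\tau2)(1-\frac\tau4)$. The first two inequalities therefore imply
$$m_t\le\big(1-\tfrac\tau2\big)m_{t-1}+\delta_{t-1}+\delta_t .$$
Taking Euclidean norms over $t$ gives $\|m\|\le(1-\frac\tau2)\|m\|+2\|\delta\|$, so $\|m\|\le4\|\delta\|/\tau$. The third inequality then yields $\|x-x^\circ\|\le(6/\tau+1)\|\delta\|$. $\blacksquare$

*Heterogeneity.* The relevant blocks of $x^\circ$ lie in each $\mathcal C_t$. The projection inequality therefore gives $\langle\nabla\varphi_t(x),x-x^\circ\rangle\ge\ell\delta_t^2$, and so
$$\ell\|\delta\|^2\le\langle\nabla h(x)-\mu x^\circ,\,x-x^\circ\rangle\le\big(\|\nabla h(x)\|+\mu A\big)\frac{7\|\delta\|}\tau .$$
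Now use (5), $\|\nabla\varphi_t\|=\ell\delta_t$ and $\tau=18/B$:
$$\operatorname{Var}(\nabla\mathcal L_i(x))\le3\ell^2\|\delta\|^2\le\frac{294}{\tau^2}\big(\|\nabla h(x)\|^2+\mu^2A^2\big)\le B^2\|\nabla h(x)\|^2+G^2 .$$

*Error.* We have $\frac\mu2\|x^*\|^2\le h^*\le h(x^\circ)\le\frac\mu2A^2$, so $\|x^*\|\le A\le G/\mu$. Lemma C.3 gives $h(x)\ge\frac{\ell\tau^2}{98}\|x-x^\circ\|^2$. By Lemma C.2,
$$\mathbb E[h(\hat x)-h^*]\ge\mu A^2\Big(\frac{\ell\tau^2}{1960\mu}q^{4N+4}-\frac12\Big).$$
The claim follows because $\ell\tau^2=108\Delta/B^2$ and $108/1960\ge1/20$. $\blacksquare$

### C.5 Proof of Corollaries 4.2 and 4.3

The condition $f/n\le1/(4+2B^2)$ implies
$$\frac fn\frac{G^2}\mu\le\varepsilon_\star\le\frac{2f}n\frac{G^2}\mu\le\frac{G^2}{(2+B^2)\mu}.$$

*Upper bounds.* In Lemma B.2, take $K=O(\log\kappa)$ with $\theta^K\le1/\kappa\le f/n$. Item 2 of Theorem 3.1 gives error at most $217\varepsilon_\star$ in $O(\sqrt{n/f}+(1+B)\log\kappa)$ rounds. For large $d$, the messages fit in $d^2$ bits.

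If $B=0$, take instead $K=O(\log n)$ with $\theta^K\le n^{-2}$. Item 3 gives error at most $109\varepsilon_\star$ in $O(\sqrt{n/f}+\log n)$ rounds. This is $O(\sqrt{n/f})$ when $f\le n/\log^2n$.

*First lower bound.* We need only consider values of $N$ below the claimed bounds, which do not depend on $d$. Since $\log_2b\le\sqrt d$, the dimension hypothesis of Theorem 4.1 holds for large $d$.

Let $\tau^2=\max\{12\mu/\Delta,\ 1440\,Cf/n\}$. If $\tau\le\frac12$, item 1 of Theorem 4.1 shows that error $C\varepsilon_\star$ forces $(1-\tau)^{4N+4}\le\frac13$. Bernoulli's inequality then gives $N+1\ge1/(6\tau)$. This inequality is trivial if $\tau>\frac12$.

This proves Corollary 4.3. With $\Delta=L-\mu$ and $\kappa\ge n/f$, it gives $N^\star=\Omega(\sqrt{n/f})$.

*Second lower bound.* Let $B\ge36$ and $\Delta=L-\mu$. Item 2 of Theorem 4.1 and the inequality $1-\tau\ge e^{-2\tau}$ give
$$N^\star+1\ge\frac B{144}\ln\frac{\kappa-1}{(20C+10)B^2}.$$
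If $\kappa\ge(n/f)^2$, then $B^2\le\sqrt\kappa$, and the right side is at least $\frac B{288}\ln\kappa-O(B)$. Since $B\le\sqrt{n/f}=O(N^\star)$, we conclude that $N^\star=\Omega(B\log\kappa)$. $\blacksquare$

## D Limitations

**Remaining gaps.** For $B<36$, outside item 2 of Corollary 4.2, the upper and lower bounds differ by an additive $\log\kappa$. We do not show that the factor $\gamma^{-1}\log(2/\gamma)$ near the breakdown point is necessary. Starting from $R>G/\mu$ adds $O((1+B)\log(\mu R/G))$ rounds. Item 1 of Corollary 4.2 thus remains tight when $\mu R/G$ is polynomial in $\kappa$, and we claim nothing beyond that range. The lower bounds require a large dimension and non-quadratic losses.

**Local work.** We count communication rounds, and our clients do more work than those of [GDH26], who return one gradient each. The theorems assume exact local proximal steps. If the local losses are $L$-smooth, each such step is a strongly convex problem with condition number at most $1+\kappa$. We do not optimize the total number of local gradients, and we do not treat stochastic gradients.

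**Worst-case accuracy.** The target $\varepsilon_\star$ is a worst-case floor. On an instance that permits a smaller error, reaching that error may take more rounds.
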